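# The Crowding-Out Effect of Investment Herding on Consumption Growth: A Stagnation Trap in Leader–Follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the herding model of Wang and Zhao, where decisions are deterministic, imitation lowers consumption by a constant and leaves its growth unchanged. We show that herding can remove consumption growth entirely once households may react to their realized funds. We study the infinite-horizon model with exponential utility, constant market coefficients and adapted decisions, on any finite directed network in which a chain of imitation links each follower to a rational leader. The game has a unique open-loop Nash equilibrium.

Let $r$ be the interest rate and $\lambda$ the Sharpe ratio, and suppose that the discount rate lies strictly between $r$ and $r+\lambda^2/2$. Without herding, all consumption would grow linearly. With herding, every follower in the stopping set of an explicit optimal stopping problem on the network has zero growth almost surely. This holds however weak the herding and however large the initial funds. Where stopping is strictly optimal, consumption stays bounded in distribution forever. All followers grow linearly if and only if the stopping set is empty, and on trees without ties this set consists exactly of the stagnating households. We also describe long-run growth for discount rates at most $r$ and above $r+\lambda^2/2$.

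## 1 Introduction

A household's investment determines the income and the risk from which its consumption is financed. *Investment herding*, the tendency to copy the positions of others [1], can therefore depress consumption, which is known as the *crowding-out effect* [2]. For policy, it matters whether this is a loss of level or a loss of growth. A one-off transfer can make up a loss of level, while a loss of growth eventually exceeds any transfer.

Several studies link social interaction to saving. The work in [3] shows that conformism in consumption changes the convergence speed and the wealth distribution of a growth model. The works in [4, 5] solve investment and consumption games in which households compare their consumption or wealth with those of their peers. In these models, households do not imitate portfolios as such. Wealth traps also arise without social interaction, for example from a lump-sum cost [6].

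Wang and Zhao [7] model the imitation of portfolios by adding a quadratic deviation cost to the Merton problem [8], and they extend the model to networks [9] and to regulation [10]. The closest work is [2], which adds consumption for one leader and one follower on a finite horizon. It finds that the crowding-out is constant in time. These papers obtain deterministic decisions from a Gaussian formula for the objective, and the formula does not cover decisions that respond to realized funds. The restriction matters, because marginal utility falls as a household becomes richer while its cost of deviating does not.

In this work, we allow all adapted decisions and take an infinite horizon. We keep exponential utility and constant market coefficients, and we allow any finite network in which each follower is linked to a leader. We prove that the open-loop equilibrium exists and is unique (Theorem 1), and that rich followers conform while poor followers invest rationally (Theorem 2). The long run then depends on the discount rate $\rho r$.

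- If $\rho r\le r$, every follower's consumption grows at an explicit positive rate (Theorem 4).
- If $r<\rho r<r+\lambda^2/2$, rational consumption still grows, but the followers in the stopping set of an optimal stopping problem on the network stagnate. This is our main result (Theorem 3). The criterion decides on every network whether anyone stagnates, and on trees without ties it decides who does (Corollary 1).
- If $\rho r>r+\lambda^2/2$, the followers split permanently into rich conformists and poor independent investors, where either group may be empty (Theorem 5).

Section 2 defines the game, and Section 3 constructs and estimates its equilibrium. Section 4 proves the results on growth. Section 5 discusses parameters and examples, and Section 6 concludes.

## 2 Problem Definition

The market has an interest rate $r>0$ and one risky asset with excess return rate $v>0$ and volatility $\sigma>0$. Let $B$ be the Brownian motion on Wiener space with its augmented filtration, and let $\mathbb E_t,\mathbb P_t$ denote conditioning at time $t$. There is a finite set $\mathcal L$ of leading households and a finite set $\mathcal F$ of following households. Household $i$ holds the amount $I_i$ of the risky asset and consumes at rate $C_i$, so its fund satisfies

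$$
dX_i=(rX_i+vI_i-C_i)\,dt+\sigma I_i\,dB,\qquad X_i(0)=x_i. \tag{1}
$$

We impose no sign constraint on either decision. Table 1 collects the notation.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $\lambda=v/\sigma$ | Sharpe ratio |
| $\xi(t)=e^{-(r+\lambda^2/2)t-\lambda B(t)}$ | State price density |
| $\rho>0$ | Decay coefficient (the discount rate is $\rho r$) |
| $a=(\rho-1)r$ | Discount rate minus interest rate |
| $\kappa=\sqrt{2a^+}/\lambda$ | Break-even ratio |
| $\beta_i>0$, $\tau_i=1/\beta_i$ | Diminishing marginal coefficient, risk tolerance |
| $\gamma_i>0$, $\theta_i>0$ | Consumption weight, herd coefficient |

Let $\mathcal H$ be the Hilbert space of progressively measurable processes with inner product $\langle I,I'\rangle=\mathbb E\int_0^\infty e^{-\rho rt}II'\,dt$ and norm $\|\cdot\|$. A progressively measurable plan $(I,C)$ is *admissible from $x$* if $I\in\mathcal H$, $\mathbb E\int_0^\infty\xi|C|\,dt<\infty$, and the fund always covers future consumption:

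$$
\xi(t)X(t)\ge \mathbb E_t\int_t^\infty \xi(s)C(s)\,ds\qquad\text{for all }t\ge0. \tag{2}
$$

The process $\xi X+\int_0^\cdot\xi C\,ds$ is a local martingale. We use three consequences of these definitions.

- **(P1)** The admissible triples $(x,I,C)$ form a convex cone.
- **(P2)** If $I$ and $f$ are bounded, the rule $C=rX-f$ is admissible from every $x$. Indeed, the local martingale is then a martingale and $\mathbb E[\xi(t)|X(t)|]$ decays exponentially. Hence $(I,C)$ is admissible from $x$ if and only if $(I,C-rx)$ is admissible from $0$.
- **(P3)** For every admissible plan, the local martingale is a supermartingale, since (2) bounds it below by a martingale.

### 2.1 The Leading Households' Optimization Problem

A leader maximizes

$$
\bar J_i=-\frac{\gamma_i}{\beta_i}\,\mathbb E\int_0^\infty e^{-\rho rt-\beta_iC_i(t)}\,dt
$$

and uses Merton's solution [8]. For any household, we call this solution its *rational decisions*:

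$$
\bar I_i=\frac{v\tau_i}{r\sigma^2},\qquad 
\bar C_i(t)=rx_i+\frac{\tau_i}{r}\Big(a+\frac{\lambda^2}2\Big)+\bar g_it+\tau_i\lambda B(t),\qquad 
\bar g_i=\tau_i\Big(\frac{\lambda^2}2-a\Big). \tag{3}
$$

Rational consumption thus has a positive growth rate exactly when $\kappa<1$.

### 2.2 The Following Households' Optimization Problem

Follower $i$ gives weight $w_{ij}\ge0$ to household $j$, where $w_{ii}=0$ and $\sum_jw_{ij}=1$. It maximizes

$$
J_i=\bar J_i-\frac{\theta_i}{2}\|d_i\|^2,\qquad d_i:=I_i-\sum_jw_{ij}I_j. \tag{4}
$$

This combines the running terms of the objective in [2] with the network deviation of [9]. An *equilibrium* is an open-loop Nash equilibrium: each follower's plan maximizes (4) among admissible plans, given the other investment processes. The *crowding-out consumption* is $\mathscr C_i(t)=\bar C_i(t)-C_i(t)$.

The *imitation walk* is the Markov chain that moves from follower $i$ to household $j$ with probability $w_{ij}$ and stops at the leaders. **We assume that it can reach a leader from every follower.** Equivalently, $W=(w_{ij})_{i,j\in\mathcal F}$ satisfies $W^n\to0$.

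For $j\in R\subseteq\mathcal F$, let $H^R_{jk}$ be the probability that the walk from $j$ first leaves $R$ at $k$. Let $G^R_{ji}$ be its expected number of visits to $i$ before leaving. Every vector $z$ indexed by the households satisfies

$$
z_j=\sum_{k\notin R}H^R_{jk}z_k+\sum_{i\in R}G^R_{ji}\Big(z_i-\sum_kw_{ik}z_k\Big). \tag{5}
$$

Set $h^R_j=\sum_{k\notin R}H^R_{jk}\bar I_k$ for $j\in R$, and $h^R_j=\bar I_j$ otherwise. Then $h:=h^{\mathcal F}$ is the vector of positions under complete conformity, and its entries are positive.

Finally, put $Y_i=(\gamma_i/\theta_i)e^{-\beta_iC_i}$. Divide $J_i$ by $\theta_i$, and subtract $\tau_i\ln(\gamma_i/\theta_i)$ from both $C_i$ and $rX_i$. By (P2), this reduces the game to the case $\gamma_i=\theta_i=1$, which we assume in all proofs and in Lemma 2. The letter $K$ denotes constants that depend only on $r,v,\sigma,\rho,(\beta_i)$ and $(w_{ij})$.

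## 3 The Equilibrium Investment and Consumption Decisions

### 3.1 The Saving Functional

We first optimize consumption for a given investment process. Define

$$
U_\tau(C)=r\,\mathbb E\int_0^\infty e^{-\rho rt-C(t)/\tau}dt,\qquad 
\Phi(I,\tau)=\inf\{\tau\ln U_\tau(C):(I,C)\text{ is admissible from }0\}.
$$

We will see that $\Phi$ is the part of interest income that the household saves. Part (b) below is the aggregation of exponential risk tolerances familiar from [11, 12].

**Lemma 1.**

*(a) $\Phi(I,\tau)\ge-\tau(a+\lambda^2/2)/r$, with equality for $I=v\tau/(r\sigma^2)$.*

*(b) $\Phi$ is positively homogeneous and subadditive in $(I,\tau)\in\mathcal H\times(0,\infty)$.*

*(c) $\Phi(\cdot,\tau)$ is lower semicontinuous. When it is finite, a unique $C$ attains the infimum.*

*(d) For each $L$, $\Phi(\cdot,\tau)$ is bounded and uniformly $\|\cdot\|$-continuous on $\{I:|I|\le L\}$.*

*Proof.* (a) Let $\mathbb Q$ be the probability measure $r\xi\,dt\,d\mathbb P$, and put $\psi=\rho rt+\ln\xi$. For a plan admissible from $0$,

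$$
U_\tau(C)=\int e^{-C/\tau-\psi}\,d\mathbb Q,\qquad \int C\,d\mathbb Q\le0,\qquad \int\psi\,d\mathbb Q=\frac{a+\lambda^2/2}{r}. \tag{6}
$$

Jensen's inequality gives the bound. The plan (3) is admissible by (P2) and makes $C/\tau+\psi$ constant, so it attains the bound.

(b) Homogeneity follows from (P1). Subadditivity follows from (P1) and Hölder's inequality, which gives

$$
U_{\tau+\tau'}(C+C')^{\tau+\tau'}\le U_\tau(C)^\tau\, U_{\tau'}(C')^{\tau'}.
$$

(c) Let $(I^n,C^n)$ be admissible from $0$, with $I^n\to I$ and $U_\tau(C^n)$ converging to a finite limit. By (6), the negative parts of $C^n$ are uniformly $\mathbb Q$-integrable, and $(C^n)$ is bounded in $L^1(\mathbb Q)$. Komlós' theorem [13] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable limit. Call this limit $C$. Convexity and Fatou's lemma give $U_\tau(C)\le\lim U_\tau(C^n)$.

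Condition (2) says that, for every $t$ and every event $A$ known at time $t$,

$$
\mathbb E\Big[1_A\,\xi(t)\int_0^te^{r(t-s)}I\,(v\,ds+\sigma\,dB)\Big]\ge\frac1r\int\chi C\,d\mathbb Q.
$$

Here $\chi(s)=\mathbb E_s[1_Ae^{r(t-s)}\xi(t)]/\xi(s)$ for $s<t$, and $\chi(s)=1_A$ for $s\ge t$. The left side is linear and continuous in $I$, and $0\le\chi\le1$. Fatou's lemma, with uniformly integrable negative parts, carries the inequality to the limit. So $(I,C)$ is admissible. This proves semicontinuity and attainment, and strict convexity of $U_\tau$ gives uniqueness.

(d) Let $|I|\le L$ and $b=vL+r\sigma^2L^2/(2\tau)$. Use the rule $C=rX-b1_{\{t>T\}}$. After time $T$, the process $e^{-rX/\tau}$ is a supermartingale, so

$$
e^{\Phi(I,\tau)/\tau}\le r\int_0^Te^{-\rho rt}\,\mathbb Ee^{-rX(t)/\tau}dt+\frac1\rho e^{b/\tau-\rho rT}\,\mathbb Ee^{-rX(T)/\tau}.
$$

Taking $T=0$ and using (a) proves boundedness.

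Now take $T=b/(\rho r\tau)$. If $|I^n|\le L$ and $\|I^n\|\to0$, then $X^n(t)\to0$ in $L^2$ for $t\le T$, with bounded exponential moments of every order. Hence $\limsup\Phi(I^n,\tau)\le\tau\ln(2/\rho)$, whatever the value of $L$. For $0<\varepsilon<1$, part (b) gives

$$
\Phi(I',\tau)\le(1-\varepsilon)\Phi(I,\tau)+\varepsilon\Phi\Big(I,\frac\tau2\Big)+\varepsilon\Phi\Big(\frac{I'-I}{\varepsilon},\frac\tau2\Big).
$$

Along pairs bounded by $L$ with $\|I'-I\|\to0$, the upper limit of $\Phi(I',\tau)-\Phi(I,\tau)$ is therefore at most a constant times $\varepsilon$. Let $\varepsilon\to0$ and use symmetry. ∎

### 3.2 The Following Households' Optimal Decisions

From now on, $x$ and $X$ denote the vectors of the followers' funds.

**Theorem 1.** *For every $x$ there is an equilibrium, unique up to null sets. Denote its investment decisions by $I^x$, and put $\varphi_i(x)=\Phi(I_i^x,\tau_i)$. For each follower, $Y_i$ has a continuous positive version with*

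$$
dY_i=aY_i\,dt-(\lambda Y_i-d_i/\sigma)\,dB, \tag{7}
$$

*and for each $t$, almost surely,*

$$
C_i(t)=rX_i(t)-\varphi_i(X(t)). \tag{8}
$$

*Proof.* **Existence and uniqueness.** After optimizing consumption, follower $i$ minimizes

$$
F_i(I_i)+\frac12\|d_i\|^2,\qquad F_i(I)=\frac{\tau_i}{r}\exp\frac{\Phi(I,\tau_i)-rx_i}{\tau_i}.
$$

By Lemma 1, $F_i$ is proper, convex and lower semicontinuous. The best response is thus the proximal map of $F_i$ at $\sum_jw_{ij}I_j$, as in the network games of [14]. The proximal map of such a function on a Hilbert space is well defined and 1-Lipschitz [15]. Since $W^n\to0$, an iterate of the best-response map is a contraction of $\mathcal H^{\mathcal F}$. The best-response map therefore has a unique fixed point, at which

$$
-d_i\in\partial F_i(I_i). \tag{9}
$$

**Proof of (7).** Drop the index $i$ and put $\Lambda=e^{-\rho rt}Y$. Let $f$ be bounded and vanish after a fixed time. By (P1) and (P2), we may add to the plan any real multiple of the variation $\Delta I=0$, $\Delta X=\int_0^\cdot f\,ds$, $\Delta C=r\Delta X-f$. Optimality gives $\mathbb E\int\Lambda\,\Delta C\,dt=0$. As $f$ is arbitrary, Fubini's theorem yields

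$$
\Lambda(t)=r\,\mathbb E_t\int_t^\infty\Lambda(s)\,ds \tag{10}
$$

almost everywhere. The right side defines a continuous positive version. By martingale representation, $dY=Y(a\,dt-\zeta\,dB)$ for some process $\zeta$.

Next take $\Delta I=f1_{[0,T]}$ and $\Delta C=r\Delta X$, with $f$ bounded. Here $T$ is a bounded stopping time up to which $\Delta X$, $Y$ and $\int\zeta^2dt$ are bounded. Optimality, (10) and Itô's formula give

$$
\langle d,\Delta I\rangle=\mathbb E\Big[\int_0^Tr\Lambda\,\Delta X\,dt+\Lambda(T)\Delta X(T)\Big]=\mathbb E\int_0^T\Lambda\,(v-\sigma\zeta)f\,dt.
$$

Choose $f$ to be the sign of $d-Y(v-\sigma\zeta)$ and let $T\uparrow\infty$. Then $d=Y(v-\sigma\zeta)$, which is (7).

**Proof of (8).** Condition on the Brownian path up to $t$. Almost surely, the remainder of each plan is admissible from $X_i(t)$. We claim that it is a best response to the remainders of the other plans.

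Since $\mathcal H\times\mathbb R$ is separable, there are countably many plans $(I^n,C^n)$, admissible from $0$, whose pairs $(I^n,U_{\tau_i}(C^n))$ are dense among all such finite pairs. Suppose that the claim fails. Then, for some $n$, switching at time $t$ to $(I^n,C^n+rX_i(t))$ is a strict conditional improvement on an event of positive probability known at time $t$. We may assume that $X_i(t)$ is bounded on this event. The plan that switches on this event satisfies (2) after $t$ by construction, and before $t$ by (P3). This contradicts optimality.

The remainders therefore form the equilibrium from $X(t)$. By (10), $Y_i(t)$ is the value of $U_{\tau_i}$ at the remaining consumption, which is $\exp\{[\varphi_i(X(t))-rX_i(t)]/\tau_i\}$. ∎

The arguments for (10) and (8) also apply to a household that holds a constant position $p$ and optimizes only its consumption. They give $C=rX-\Phi(p,\tau)$ and $dC=\tau(\zeta^2/2-a)\,dt+\tau\zeta\,dB$. Comparing coefficients,

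$$
r[\Phi(p,\tau)+vp]=g(p,\tau):=\frac{r^2\sigma^2p^2}{2\tau}-a\tau. \tag{11}
$$

This is the usual balance between precautionary saving and impatience [16]. Write $g_i(p)=g(p,\tau_i)$, so that $g_i(\bar I_i)=\bar g_i$. We have $g_i(p)>0$ for $p>\kappa\bar I_i$. When $\rho>1$, growth vanishes at the *break-even position* $\kappa\bar I_i$ and is negative for $0\le p<\kappa\bar I_i$.

### 3.3 Analysis of the Optimal Decisions

The next theorem gives pointwise bounds without any smoothness of a value function. We compare the equilibria from two initial funds, and then apply the comparison to the funds at two nearby times.

**Theorem 2.** *For every follower, $dt\otimes d\mathbb P$-almost everywhere,*

$$
|I_i|+|C_i-rX_i|\le K,\qquad |d_i|\le K\sqrt{Y_i},\qquad |I_i-\bar I_i|\le K/Y_i. \tag{12}
$$

*Proof.* The matrix $A=\mathrm{Id}-W$ is a nonsingular M-matrix. For such a matrix there is a positive diagonal matrix $\Pi$ with $\Pi A+A^\top\Pi$ positive definite [17, Ch. 6, Theorem 2.3]. After scaling, its entries satisfy $\sum_i\pi_iz_i(Az)_i\ge|z|^2$ for all $z\in\mathbb R^{\mathcal F}$. We use them to weight the players, as in [18]. Since $d=A(I-h)$,

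$$
\sum_i\pi_id_i(I_i-\bar I_i)\ge|I-h|^2-K|I-h|. \tag{13}
$$

By Lemma 1(a), $\bar I_i$ minimizes $F_i$, so (9) gives $\langle d_i,I_i-\bar I_i\rangle\le0$. Integrating (13) shows that $\|I^x_i\|\le K$ for all $x$.

**Two initial funds.** Put $y_i=\exp\{[\varphi_i(x)-rx_i]/\tau_i\}$. Use primes for the equilibrium from $x'$, and write $\Delta$ for primed minus unprimed quantities. Apply (9) along the segment between $I_i$ and $I'_i$, at each endpoint. Convexity of $\Phi(\cdot,\tau_i)$ gives

$$
y_i\,\Delta\varphi_i\ge-r\langle d_i,\Delta I_i\rangle,\qquad 
y_i'\,\Delta\varphi_i\le-r\langle d_i',\Delta I_i\rangle .
$$

These inequalities imply $\min(y_i,y_i')|\Delta\varphi_i|\le K\|\Delta I_i\|$. Subtracting them and summing gives $-\sum_i\pi_i\Delta y_i\Delta\varphi_i\ge r\sum_i\|\Delta I_i\|^2$. Therefore

$$
\sum_i\min(y_i,y_i')^2(\Delta\varphi_i)^2\le-K\sum_i\pi_i\,\Delta y_i\,\Delta\varphi_i. \tag{14}
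$$

**Two nearby times.** By (8), $\varphi_i(X(t))=rX_i(t)+\tau_i\ln Y_i(t)$. By (7), the diffusion coefficient of this process is $r\sigma z_i$, where

$$
z_i=I_i-\bar I_i+\frac{\bar I_id_i}{vY_i}.
$$

Apply (14) to the values of $X$ at consecutive points of a partition of a time interval. Sum, and let the mesh tend to zero. The sums converge in probability to the corresponding integrals against quadratic variations and covariations. Since the interval is arbitrary, almost everywhere

$$
\sum_i(Y_iz_i)^2\le K\sum_i\pi_i(vY_i-d_i)z_i .
$$

Substitute the formula for $z_i$ into $d_iz_i$ and use (13):

$$
\frac1K\sum_i(Y_iz_i)^2+|I-h|^2+\sum_i\frac{\pi_i\bar I_i}{v}\frac{d_i^2}{Y_i}\le v\sum_i\pi_iY_iz_i+K|I-h|.
$$

The squares on the left absorb the right side. Hence $|Y_iz_i|$, $|I_i|$ and $d_i^2/Y_i$ are at most $K$, and the formula for $z_i$ gives $|I_i-\bar I_i|\le K/Y_i$. The bound on $I$ holds for every $x$, so $\varphi_i$ is bounded by Lemma 1(d). Equation (8) then bounds $C_i-rX_i$. ∎

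By (12), $Y_i$ is within constant factors of $e^{-rX_i/\tau_i}$. So a rich follower copies its neighbors almost exactly, and a poor follower is almost rational, whatever the funds of the others.

## 4 The Crowding-Out Effect on Consumption Growth

### 4.1 The Stopping Set

Consider stopping the imitation walk, with reward $\kappa\bar I_i$ for stopping at follower $i$ and reward $\bar I_\ell$ on reaching leader $\ell$. Since $W^n\to0$, the value is the unique solution of

$$
u_\ell=\bar I_\ell\quad(\ell\in\mathcal L),\qquad 
u_i=\max\Big\{\kappa\bar I_i,\ \sum_kw_{ik}u_k\Big\}\quad(i\in\mathcal F). \tag{15}
$$

Put $\delta_i=u_i-\sum_kw_{ik}u_k\ge0$. The *stopping set* and the *strict stopping set* are

$$
\mathcal S=\{i\in\mathcal F:u_i=\kappa\bar I_i\},\qquad 
\mathcal S^\circ=\{i\in\mathcal F:\delta_i>0\}\subseteq\mathcal S .
$$

They do not depend on the herd coefficients, the consumption weights or the initial funds. If $\rho\le1$, then $\kappa=0$, $u=h$ and $\mathcal S=\varnothing$.

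Write $dX_i=\mu_i\,dt+dM_i$, where $\mu_i=\varphi_i(X)+vI_i$ and $dM_i=\sigma I_i\,dB$. Both coefficients are bounded by Theorem 2. For $y,c,T>0$, the exponential martingale inequality gives

$$
\mathbb P\Big(\sup_{s\le T}|M(s)|\ge y\Big)\le Ke^{-y^2/(KT)},\qquad 
\mathbb P\Big(\sup_{s\ge0}\,(|M(s)|-cs)\ge y\Big)\le Ke^{-cy/K}. \tag{16}
$$

The same bounds hold conditionally for increments after a stopping time. In particular, $M(t)/t\to0$ almost surely.

In the next lemma, $o(1)$ denotes a term bounded by a deterministic function of $N$ that tends to zero as $N\to\infty$ and does not depend on $x$.

**Lemma 2.** *The following statements hold $dt\otimes d\mathbb P$-almost everywhere.*

*(a) If $X_j\le-N$, then $r\mu_j=\bar g_j+o(1)$.*

*Suppose instead that $j\in R\subseteq\mathcal F$ and $X_i\ge N$ for all $i\in R$.*

*(b) If $X_k\le-N$ for every follower $k\notin R$ with $H^R_{jk}>0$, then $r\mu_j=g_j(h^R_j)+o(1)$.*

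*(c) If $H^R_{jk}=1$ for a follower $k$ with $\tau_k>\tau_j$, then $r(\mu_j-\mu_k)\ge a(\tau_k-\tau_j)+o(1)$.*

*(d) If $j\in\mathcal S$, then*

$$
\mu_j\le\sum_{k\in\mathcal F\setminus R}H^R_{jk}\,\mu_k-\frac{\kappa v}{2}\delta_j+o(1). \tag{17}
$$

*Proof.* In the equilibrium from $x$, we have $\mathbb E|X_i(t)-x_i|\le K(1+t)$. By (12) and dominated convergence, $\|I^x_i-\bar I_i\|\to0$ as $x_i\to-\infty$, and $\|d_i\|\to0$ as $x_i\to+\infty$. Both limits are uniform in the other coordinates. Lemma 1(d), (11) and (12) now give (a).

Together with (5), the same facts show that, when $X_i\ge N$ on $R$,

$$
\mu_j=\Phi\Big(\sum_{k\notin R}H^R_{jk}I_k^{X(t)},\tau_j\Big)+v\sum_{k\notin R}H^R_{jk}I_k(t)+o(1). \tag{18}
$$

In case (b), we may replace each investment decision in (18) by $\bar I_k$ and apply (11). In case (c), use

$$
\Phi(I,\tau_k)\le\Phi(I,\tau_j)+\Phi(0,\tau_k-\tau_j)=\Phi(I,\tau_j)-a(\tau_k-\tau_j)/r.
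$$

For (d), note that $\kappa>0$, and put

$$
m=\sum_{\ell\in\mathcal L}H^R_{j\ell}\bar I_\ell,\qquad 
\tau_0=\tau_j-\sum_{k\in\mathcal F\setminus R}H^R_{jk}\tau_k,\qquad 
b=\frac{\kappa v\tau_0}{r\sigma^2}.
$$

Apply (5) to $u$. We have $u_j=\kappa\bar I_j$, $u_k\ge\kappa\bar I_k$ for every follower, and $G^R_{jj}\ge1$. Hence $b\ge m+\delta_j$, and in particular $\tau_0\ge0$.

If $\tau_0>0$, then (18), Lemma 1(b) and (11) give

$$
\mu_j\le\sum_{k\in\mathcal F\setminus R}H^R_{jk}\mu_k+\frac{g(m,\tau_0)}r+o(1),
$$

where

$$
\frac{g(m,\tau_0)}r=-\frac{r\sigma^2}{2\tau_0}(b^2-m^2)\le-\frac{r\sigma^2}{2\tau_0}\,b\,\delta_j=-\frac{\kappa v}2\delta_j.
$$

If $\tau_0=0$, then $m=\delta_j=0$, and the same argument applies without the term $g(m,\tau_0)$. ∎

Inequality (17) is what brings optimal stopping into the problem. It bounds the fund drift of a rich follower by the drifts of the followers it ultimately imitates, even though their positions are random and have no explicit formula.

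### 4.2 The Stagnation Trap

**Theorem 3.** *Suppose that $r<\rho r<r+\lambda^2/2$, that is, $0<\kappa<1$. Let the initial funds and the positive herd coefficients be arbitrary.*

*(a) For every $j\in\mathcal S$, almost surely,*

$$
\frac{C_j(t)}t\to0,\qquad \frac{\bar C_j(t)}t\to\bar g_j>0,\qquad \frac{\mathscr C_j(t)}{\bar C_j(t)}\to1 .
$$

*(b) There are $\varepsilon>0$ and $K$, independent of all $x_i,\gamma_i,\theta_i$, such that every $j\in\mathcal S^\circ$ satisfies*

$$
\limsup_{t\to\infty}\ \mathbb E\exp\Big\{\varepsilon\Big|C_j(t)-\frac1{\beta_j}\ln\frac{\gamma_j}{\theta_j}\Big|\Big\}\le K .
$$

*Proof.* We use the fluid-limit method of queueing theory [19] and the drift argument of [20]. For $j\in\mathcal S$, put

$$
V(x)=x_j^++2\sum_{k\in\mathcal F}x_k^-,\qquad 
c=\min\Big\{\frac{\kappa v}2\delta_j,\ \min_{k\in\mathcal F}\frac{\bar g_k}r\Big\}\ge0 .
$$

**Step 1: a pathwise estimate.** We claim that for every $\eta>0$ there are $\varepsilon_0,T_0>0$ with the following property. If $T\ge T_0$ and $\sup_{s\le T}|M(t+s)-M(t)|\le\varepsilon_0T$, then

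$$
V(X(t+T))-V(X(t))\le-\min\{cT,V(X(t))\}+\eta T. \tag{19}
$$

We prove this for all deterministic paths whose drift is bounded by $K$ and obeys Lemma 2(a) and (d) at almost every time. The constants therefore do not depend on $x$.

Suppose that the claim fails. Take violating paths $X^n$ on intervals $[t_n,t_n+T_n]$, with $T_n\to\infty$ and martingale increments that are uniformly $o(T_n)$. Put $x^n(s)=X^n(t_n+sT_n)/T_n$ for $s\in[0,1]$. Along a subsequence, $x^n(0)\to x^0\in[-\infty,\infty]^{\mathcal F}$, and $x^n-x^n(0)$ converges uniformly to a Lipschitz function $f$. The rescaled integrals of the drifts also converge to $f$.

Put $x(s)=x^0+f(s)$. At almost every $s$, the function $f$ is differentiable and has three properties.

- If $x_k(s)=0$, then $\dot f_k(s)=0$, because a Lipschitz function has zero derivative almost everywhere on a level set.
- If $x_k(s)<0$, then $\dot f_k(s)=\bar g_k/r$. Indeed, the unscaled fund tends to $-\infty$ uniformly near $s$, so Lemma 2(a) applies.
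- If $x_j(s)>0$, let $R=\{k:x_k(s)>0\}$. The unscaled funds in $R$ tend to $+\infty$ uniformly near $s$, so (17) passes to the limit. With the first two properties, this gives
$$
\dot f_j(s)\le\sum_{k:\,x_k(s)<0}\frac{\bar g_k}r-\frac{\kappa v}2\delta_j .
$$

The differences $V(x^n(s))-V(x^n(0))$ converge to a Lipschitz function $D(s)$. Almost everywhere,

$$
\dot D=1_{\{x_j>0\}}\dot f_j-2\sum_k1_{\{x_k<0\}}\dot f_k\le-c\,1_{\{V(x(s))>0\}}.
$$

Since $V(x(s))=V(x^0)+D(s)$, with the value $+\infty$ allowed, we obtain $D(1)\le-\min\{c,V(x^0)\}$. This contradicts the violation of (19).

**Step 2: zero growth.** Apply (19) with $t=0$. Almost surely its hypothesis holds for all large $T$. As $\eta$ is arbitrary, $V(X(T))/T\to0$. Since $|X_j|\le V(X)$ and $|C_j-rX_j|\le K$, part (a) follows from (3).

**Step 3: exponential moments.** For $j\in\mathcal S^\circ$ we have $c>0$. Take $\eta=c/4$, and let $\Delta$ be the left side of (19). We always have

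$$
|\Delta|\le K\Big(T+\sup_{s\le T}|M(t+s)-M(t)|\Big).
$$

By (16) and (19), we can fix $T$ so large that $\mathbb E_t\Delta\le-cT/2$ on $\{V(X(t))\ge cT\}$. For this $T$, (16) also gives $\mathbb E_te^{|\Delta|}\le K$.

For $0<\varepsilon\le1$, we have $e^{\varepsilon\Delta}\le1+\varepsilon\Delta+\varepsilon^2e^{|\Delta|}$. Hence, for small $\varepsilon$,

$$
\mathbb Ee^{\varepsilon V(X(t+T))}\le\Big(1-\frac{\varepsilon cT}4\Big)\mathbb Ee^{\varepsilon V(X(t))}+K.
$$

The expectations are bounded for $t\in[0,T]$, so iteration gives $\limsup_t\mathbb Ee^{\varepsilon V(X(t))}\le K$. Using (12), replacing $\varepsilon$ by $\varepsilon/r$, and undoing the normalization proves (b). ∎

If we delete the term $x_j^+$ from $V$ and take $c=\min_k\bar g_k/r$, the same proof works for every $\kappa<1$, including $\kappa=0$. It gives

$$
\sup_{t\ge0}\ \mathbb E\sum_{k\in\mathcal F}X_k^-(t)<\infty. \tag{20}
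$$

The mechanism of the trap is as follows. A poor follower invests rationally and grows. As it becomes richer, it conforms, and the position it copies is too small to offset its impatience. Its fund then stops growing.

### 4.3 The Households That Escape

For a follower $j\notin\mathcal S$, let $\partial j$ be the set of households at which the walk from $j$ can first enter $\mathcal L\cup\mathcal S$.

**Theorem 4.** *Suppose that $\rho r<r+\lambda^2/2$, and let $j\notin\mathcal S$ be a follower. For all initial funds, the following hold almost surely.*

*(a) If $\partial j\subseteq\mathcal L$, then $C_j(t)/t\to g_j(h_j)>0$. This covers every follower when $\rho\le1$.*

*(b) If $\partial j=\{k\}$ with $k\in\mathcal S^\circ$, then $\liminf_tC_j(t)/t\ge a(\tau_k-\tau_j)>0$.*

*Proof.* Let $R$ be the set of followers that the walk from $j$ can visit before entering $\mathcal L\cup\mathcal S$. On $R$ we have $\delta_i=0$ and $u_i>\kappa\bar I_i$. In case (a), (5) gives $u_i=h_i^R=h_i$, so $g_i(h_i)>0$. In case (b), it gives $u_i=\kappa\bar I_k$, so $\tau_i<\tau_k$.

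Put $\hat X=0$ in case (a) and $\hat X=X_k$ in case (b). By Lemma 2, there are $c,N_0>0$ with two properties:

- $X_i-\hat X$ has drift at least $c$ for every $i\in R$ whenever $\min_RX\ge N_0$;
- any fund below $-N_0$ has nonnegative drift.

We show that the event $E=\{X_i(t)\to\infty\text{ for all }i\in R\}$ has probability one.

**Step 1: a market rally enriches every follower.** Suppose that $\sum_iX_i^-(t)+|\hat X(t)|\le L$. We claim that there is $L'$, depending on $L$, such that for every $N$ the event

$$
\min_{i\in\mathcal F}X_i(t+1)\ge N,\qquad \min_{i\in R}\,(X_i-\hat X)(t+1)\ge-L' \tag{21}
$$

has conditional probability at least some $p(L,N)>0$.

For $R'\in\{\mathcal F,R\}$ and $i\in R'$, define

$$
\Gamma_i=\sum_{l\in R'}G^{R'}_{il}Y_l,\qquad 
m_i=\sum_{\ell\in\mathcal L}H^{R'}_{i\ell}\bar I_\ell,\qquad 
Z_i=X_i-\sum_{l\in\mathcal F\setminus R'}H^{R'}_{il}X_l-\sigma^2\Gamma_i .
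$$

By (5) and (7), the deviations $d_l$ cancel from $dZ_i$. Its diffusion coefficient is $\sigma m_i+\sigma^2\lambda\Gamma_i\ge0$, and its drift is at least $-K-a\sigma^2\Gamma_i$.

Let $\mathbb P^q$ be the measure under which $B$ has drift $q>0$ on $[t,t+1]$. If $q\lambda\ge a$, the drift of $Z_i$ under $\mathbb P^q$ is at least $q\sigma m_i-K$.

Since $d_l$ is bounded, (7) shows that the drift of $Y_l^2$ under $\mathbb P^q$ is at most $q(K-\lambda Y_l^2)$ for large $q$. Thus $\mathbb E^q_tY_l^2\le\max\{Y_l^2(t),K/\lambda\}$ on $[t,t+1]$. By (12), $Y_l(t)$ is bounded in terms of $L$. So the martingale parts of the $Z_i$ have variances bounded independently of $q$, and $Z_i(t)$ is bounded below in terms of $L$.

By Chebyshev's inequality, there is $L'$, independent of $q$, such that with $\mathbb P^q_t$-probability at least $1/2$,

$$
Z_i(t+1)\ge q\sigma m_i-L'\qquad\text{for both choices of }R'\text{ and all }i\in R'.
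$$

For $R'=\mathcal F$, we have $m_i=h_i>0$ and $X_i\ge Z_i$. For $R'=R$, we have $X_i-\hat X\ge Z_i$. So (21) holds on this event when $q$ is large. The Cauchy–Schwarz inequality shows that its $\mathbb P_t$-probability is at least $e^{-q^2}/4$.

**Step 2: staying rich.** Restart the clock at $t+1$, and measure $M$ from that time. By (16), there is $L_0$ such that, with conditional probability at least $1/2$, $|M(s)|\le L_0+cs/8$ for all $s\ge0$. Work on this event and on (21), with $N>N_0$.

By considering the last time at which $\hat X\ge-N_0$, we get $\hat X(s)\ge-N_0-2L_0-cs/4$. Until $\min_RX$ first reaches $N_0$, we also have $X_i(s)-\hat X(s)\ge-L'-2L_0+3cs/4$ for $i\in R$. Using the boundedness of the drift of $X_i$ as well, up to that time

$$
X_i(s)\ge\max\Big\{N-L_0-Ks,\ \frac{cs}2-L'-N_0-4L_0\Big\}.
$$

Choose $N$, depending on $L$, so that this maximum exceeds $N_0$ for all $s\ge0$. Then the level $N_0$ is never reached, and $E$ occurs.

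**Step 3: conclusion.** We have shown that $\mathbb P_t(E)\ge p(L,N)/2$ whenever $\sum_iX_i^-(t)+|\hat X(t)|\le L$. By (20), Theorem 3(b) and Fatou's lemma, this sum almost surely has a finite lower limit along the integers. Hence $\limsup_n\mathbb P_n(E)>0$ almost surely. Lévy's zero–one law gives $\mathbb P(E)=1$.

The growth rates now follow from Lemma 2(b) and (c), together with $M(t)/t\to0$, $\hat X(t)/t\to0$ and (12). ∎

**Corollary 1.** *Let $0<\kappa<1$.*

*(a) All followers' consumption grows linearly if and only if $h_i>\kappa\bar I_i$ for every follower $i$. Otherwise, at least one follower has zero growth.*

*(b) If all followers have the same coefficient $\beta$, and $\beta\le\kappa\beta_\ell$ for all leaders $\ell$, then every follower has zero growth, whatever the network.*

*(c) Suppose that each follower imitates exactly one household. Suppose also that, along each chain to a leader $\ell$, the followers' coefficients and the number $\kappa\beta_\ell$ are distinct. Then follower $j$ has zero growth if and only if $\beta_j$ is smaller than $\kappa\beta_\ell$ and than the coefficient of every follower between $j$ and $\ell$. All other followers grow at least linearly.*

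*Proof.* (a) If $\mathcal S=\varnothing$, then (5) gives $u=h$, so $h_i>\kappa\bar I_i$. Conversely, these inequalities imply that $h$ solves (15), so $\mathcal S=\varnothing$. Apply Theorems 3 and 4.

(b) The vector with $u_i=\kappa\bar I_i$ on $\mathcal F$ solves (15), so $\mathcal S=\mathcal F$.

(c) Here $u_j$ is the largest reward along the chain from $j$, so the stated condition describes $\mathcal S=\mathcal S^\circ$. Each $\partial j$ is a single household, and Theorem 4 covers all the other followers. ∎

### 4.4 Highly Impatient Households

When $\kappa>1$, rational consumption declines. A rich follower can then sustain growth by copying bolder households.

**Theorem 5.** *Suppose that $\rho r>r+\lambda^2/2$.*

*(a) Almost surely, each follower's consumption tends to $+\infty$ or to $-\infty$. For each follower, the second outcome has positive probability.*

*(b) Let $R$ be the random set of followers of the first kind. Almost surely, $C_i(t)/t\to g_i(h_i^R)$ for every follower, and $h^R_i\ge\kappa\bar I_i$ for $i\in R$.*

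*(c) Let $R_0\subseteq\mathcal F$ satisfy $h_i^{R_0}>\kappa\bar I_i$ for all $i\in R_0$. Then $\mathbb P(R=R_0)\to1$ as $x_i\to+\infty$ on $R_0$ and $x_i\to-\infty$ on $\mathcal F\setminus R_0$.*

*Proof.* Now $\bar g_i<0$. By Lemma 2(a), (12) and (16), there is $y_0$ with the following property: from any stopping time at which $Y_i\ge y_0$, the fund $X_i$ tends to $-\infty$ with conditional probability at least $1/2$.

By (7), $e^{-at}Y_i$ is a local martingale, and $a>0$. If $Y_i(t)<y_0$, optional stopping shows that $Y_i$ later reaches $y_0$ with conditional probability at least $Y_i(t)/y_0$. Hence

$$
\mathbb P_t(X_i\to-\infty)\ge\tfrac12\min\{1,Y_i(t)/y_0\}.
$$

Outside the event $\{X_i\to-\infty\}$, the left side tends to zero by Lévy's law. There $Y_i\to0$, which proves (a).

Lemma 2(a) and (b) give the limits in (b). These limits must be nonnegative on $R$, so $h_i^R\ge\kappa\bar I_i$ there.

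For (c), consider the region where $X_i\ge N$ on $R_0$ and $X_i\le-N$ elsewhere. For large $N$, Lemma 2 shows that in this region the drifts are positive on $R_0$, negative elsewhere, and bounded away from zero. By (16), the probability of ever leaving the region tends to zero in the stated limit. ∎

## 5 The Influence of Parameters and Examples

**Market parameters.** Consider the network of [2], with follower $1$ and leader $2$. For $\kappa<1$ and every $\theta_1>0$, Theorems 3 and 4 give, almost surely,

$$
\lim_{t\to\infty}\frac{\mathscr C_1(t)}{t}=\frac{v^2}{2\beta_1\sigma^2}\Big(1-\max\Big\{\kappa,\frac{\beta_1}{\beta_2}\Big\}^2\Big).
$$

If $\beta_1<\beta_2$, this rate increases with $v$, decreases with $\sigma$, and does not increase with $r$. The directions found in [2] for the level thus carry over to the growth rate. If $\beta_1>\beta_2$, the rate is negative.

**Herd coefficients and transfers.** Neither a one-off transfer nor a reduction of the herd coefficients to smaller positive values restores growth to a household in $\mathcal S$. Halving $\theta_j$ only raises the center in Theorem 3(b) by $(\ln2)/\beta_j$. The trap disappears when the network or the market changes so that $h_i>\kappa\bar I_i$ for all followers.

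**A chain of households.** Take $r=0.02$, $v=0.05$, $\sigma=0.2$ and $\rho=2$, so that the discount rate is $4\%$ and $\kappa=0.8$. Let a leader with $\beta=0.4$ be followed by a chain with coefficients $0.35,\ 0.25,\ 0.3,\ 0.2$. Without herding, all five households grow. With herding, the second and fourth followers stagnate, while the first and third grow. The third would stagnate if it imitated the leader directly.

**One-way influence.** Suppose that there are no leaders and that $(w_{ij})$ is irreducible, with stationary distribution $\pi$. We do not prove existence in this case, but (7) holds in any equilibrium. Since $\sum_i\pi_id_i=0$, the sum $\sum_i\pi_iY_i$ is a constant multiple of $e^{\rho rt}\xi(t)$. By (3), so is $e^{-\beta_i\bar C_i(t)}$. Hence each $\mathscr C_i(t)$ is bounded above by a constant, and no growth is lost when all influence is reciprocated.

## 6 Conclusion

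We studied investment herding with adapted decisions and exponential utility on leader–follower networks over an infinite horizon. When the discount rate lies strictly between $r$ and $r+\lambda^2/2$, arbitrarily weak herding removes all consumption growth from the followers in the stopping set of (15). In this range, we have determined on every such network whether a trap exists, and on trees without ties exactly who is trapped. On general networks, we have not classified the followers outside the stopping set that satisfy neither condition of Theorem 4. We have also not treated the critical discount rate $r+\lambda^2/2$.
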